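\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Identification of Nonlinear Dynamic Factor Models:\\ A Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gouri\'eroux and Lee (2025, Proposition 9) state that two independent
Markov sources can be recovered from an unknown nonlinear mixture when their
conditional scores are linearly independent. We give an elementary,
self-contained proof. It uses the transition at horizon one only, and
differentiates neither a density nor the mixing function. It also gives more:
under a mild dependence condition on one source, identification fails if and
only if both sources are monotone transforms of Gaussian AR(1) processes with
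the same coefficient.

\medskip
\noindent\textbf{Keywords:} Dynamic Factor Model, Blind Source Separation,
Markov Process, Nonlinear Innovations, Impulse Response Functions.

\medskip
\noindent\textbf{JEL Codes:} C14, C32, C38.
\end{abstract}

\section{Introduction}

The distribution of a multivariate Markov process does not determine its
structural shocks, and so does not determine its Impulse Response Functions
(IRF). Gouri\'eroux and Lee (2025), henceforth GL, describe this indeterminacy
and look for restrictions that remove it. Their main nonparametric
identification theorem, Proposition 9, concerns a bivariate series that is an
unknown nonlinear function of two independent Markov sources. It states that the
model is essentially unique if the conditional scores of the sources are
linearly independent. The purpose of this paper is to prove that theorem simply.

The argument in GL uses the transitions at all horizons. It recovers a Jacobian
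from an ergodic limit, differentiates the log-transitions to reduce the
indeterminacy to an affine map, and then appeals to the linear case. The affine
reduction has a gap (see Remark 2), and we know of no earlier complete proof.
Neighbouring theorems are available in nonlinear Independent Component Analysis
(ICA). After the spectral approach of Sprekeler, Zito and Wiskott (2014), they
have mostly been obtained from second or third derivatives of log-densities [see
Hyv\"arinen and Morioka (2017), Hyv\"arinen, Sasaki and Turner (2019),
H\"alv\"a et al.\ (2021), Yao, Chen and Zhang (2022), Schell and Oberhauser
(2023)]. These proofs need more smoothness than GL assume, and they either
exclude Gaussian-like sources or treat them separately.

Our proof rests on one observation. The log-likelihood ratios of the observed
process span a vector space, and each candidate pair of sources splits this
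space into two summands. Take a function $a$ in the summand of the first source.
Project it on a summand of a competing pair, and then on the summand of the
second source. \emph{If $a$ has a local extremum, the result is zero}, because a
function has only countably many local extreme values. If the result is zero for
every $a$, the two pairs of sources agree. If not, the first summand is a line
spanned by a monotone function, and a $2\times2$ linear computation shows that
the sources are Gaussian with the same dynamics.

Several ingredients have precedents. Spans of log-likelihood ratios underlie the
identification of exponential families up to a linear map [Hyv\"arinen and
Morioka (2016), Khemakhem et al.\ (2020)]. The closest idea is in Khemakhem et
al.\ (2020, Appendix B.4), who use an extremum of a non-monotone sufficient
statistic to remove that linear map in one-parameter families. Comparing two
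product decompositions through their projections is familiar from metric
geometry [Foertsch and Lytchak (2008)]. The linear computation is a special case
of the theorem of Darmois (1953) and Skitovich (1953), whose classical proof we
include. What we add is the countability argument and the dichotomy it yields,
which require no parametric family and no rank condition.

Section 2 sets up the model. Section 3 states the results, tests their
assumptions on examples, and applies them to the IRF. Section 4 concludes. The
two propositions are proved in the Appendix, which uses no result of GL.

\section{Nonlinear Framework}

Throughout, $I=(0,1)$ and $\Phi$ is the standard normal c.d.f.

\subsection{The Identification Issue}

A Markov process with a positive transition density can be written as
$y_t=g(y_{t-1};u_t)$, with $u_t$ i.i.d.\ uniform on $I^n$, by inverting
successive conditional c.d.f.'s [Rosenblatt (1952); GL, Corollary 1]. Suppose
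that $g(y;\cdot)$ and $\tilde g(y;\cdot)$ are diffeomorphisms onto the state
space. They give the same transition from $y$ exactly when
$T_y=\tilde g(y;\cdot)^{-1}\circ g(y;\cdot)$ preserves the uniform law. By a
change of variables and connectedness, this means that the Jacobian determinant
of $T_y$ is identically $1$ or identically $-1$. This is Proposition 2 in GL,
with the proviso that $T_y$ may vary with $y$. For $n\geq2$ such maps abound
[see also Hyv\"arinen and Pajunen (1999)], and so more structure is needed.

\subsection{The Dynamic Factor Model}

A \emph{representation} of a process $(y_t)$ with state space
$\mathcal Y\subset\mathbb R^2$ is an equation:
\begin{equation}
y_t=A(x_{1,t},x_{2,t}),
\end{equation}
where $A$ is a homeomorphism from $I^2$ onto $\mathcal Y$, and the sources
$(x_{1,t})$, $(x_{2,t})$ are independent stationary Markov processes with
uniform margins on $I$. Uniform margins are the normalization of GL (Definition
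2 and Appendix A.6), who moreover take $A$ to be a diffeomorphism. We write
$C=(c_1,c_2)=A^{-1}$, so that $x_{j,t}=c_j(y_t)$. The normalization leaves free
the order and the orientation of the sources.

\begin{definition}
A representation is essentially unique if any other representation
$y_t=\tilde A(\tilde x_t)$ satisfies $\tilde c_j\in\{c_j,1-c_j\}$, $j=1,2$,
after its two sources have possibly been exchanged.
\end{definition}

We assume that the true sources have positive transition densities
$\ell_j(u|v)$, continuous in the future value $u$ and measurable in the past
value $v$. No such assumption is made on a competing representation. The
transition density at horizon $h$ is denoted $\ell_{jh}(u|v)$. Functions of $v$
that agree almost everywhere (a.e.) are regarded as equal.

\begin{definition}
Source $j$ is flat on a nonempty open interval $J\subset I$ if
$\ell_j(\cdot|v)$ is constant on $J$ for a.e.\ $v$. It is nowhere flat if there
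is no such interval.
\end{definition}

Flatness means that, given $x_{j,t}\in J$, the past says nothing about the
position of $x_{j,t}$ within $J$.

\section{Identification of the Sources}

\subsection{Essential Uniqueness}

\begin{proposition}
Suppose that at least one source is nowhere flat. Then the representation fails
to be essentially unique if and only if $(\Phi^{-1}(x_{1,t}))$ and
$(\Phi^{-1}(x_{2,t}))$ are Gaussian AR(1) processes with the same
autoregressive coefficient.
\end{proposition}

\noindent\textbf{Proof:} See Appendix A.2.

\medskip
The theorem of GL follows at once.

\begin{proposition}[GL, Proposition 9]
Suppose that the $\ell_{jh}(u|v)$ are differentiable in $u$ and that, for every
$u$ in $I$, or merely in a dense subset of $I$, the two scores
\begin{equation}\label{score}
(h,v)\longmapsto\frac{\partial\log\ell_{jh}}{\partial u}(u|v),\qquad j=1,2,
\end{equation}
are linearly independent. Then the representation is essentially unique.
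\end{proposition}

\noindent\textbf{Proof:} See Appendix A.3.

\medskip
\noindent\textbf{Remark 1:} GL ask for linear independence as $v$ varies, and
leave $u$ and $h$ unquantified. Our condition is the weakest reading in $h$: it
holds as soon as there is independence in $v$ at a single horizon, which may
depend on $u$. Example 3 shows that the statement is false if independence is
required only for some $u$.

\subsection{Examples}

\noindent\textbf{Example 1: Gaussian AR(1) Sources}

\smallskip
Let $\xi_{j,t}=\Phi^{-1}(x_{j,t})$ be Gaussian AR(1) with coefficient $\rho_j$.
Source $j$ is nowhere flat if $\rho_j\neq0$. Hence Proposition 1 gives
uniqueness whenever $\rho_1\neq\rho_2$, as announced in GL, even if one source
is a white noise. If $\rho_1=\rho_2$, rotating $\xi_t$ by $\pi/4$ leaves the law
of the process unchanged and yields a different representation.

This also shows that the margins must be normalized before \eqref{score} is
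computed. If $\rho_1=\rho_2\neq0$, the scores of $\xi_{1,t}$ and
$\sinh\xi_{2,t}$ are nonconstant affine functions of $v$ and of $\sinh^{-1}v$,
respectively. They are linearly independent, although the model is not
identified.

\medskip
\noindent\textbf{Remark 2:} Step (iii) of Appendix A.6 in GL notes that, at each
point $y$, the two scores span a plane of functions of the past state. It
obtains a change of basis $D$ in this plane, and integrates in $y$ as if $D$
were constant. But $D$ may depend on $y$. When $\rho_1=\rho_2\neq0$ in Example
1, the span is a plane at every $y$, and yet $C$ and its rotated version are not
affinely related.

\medskip
\noindent\textbf{Example 2: Threshold Sources}

\smallskip
Before normalization, let
$\xi_{j,t}=\mu\mathbf 1_{\xi_{j,t-1}>0}+\varepsilon_{j,t}$, with $\mu\neq0$ and
independent $N(0,1)$ errors. Each source has exactly two conditional densities,
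and their ratio is strictly monotone. So it is nowhere flat, and is not a
monotone transform of a Gaussian AR(1). Proposition 1 gives uniqueness, although
the two dynamics are identical and are discontinuous in the past value.

\medskip
\noindent\textbf{Example 3: Two Flat Sources}

\smallskip
Let $p\neq0$ be smooth, with compact support in $(1/2,1)$ and integral zero.
Take $\ell_j(u|v)=1+\theta_jp(u)p(v)$, where $\theta_1\neq\theta_2$ are small
and nonzero. The scores at horizon one are linearly independent in $v$ whenever
$p(u)p'(u)\neq0$. Let $T$ rotate the circle of radius $r$ about $(1/4,1/4)$ by a
smooth nonconstant angle that vanishes for $r\geq1/5$ [compare GL, Proposition
3]. Then $T$ preserves area and leaves $p(x_1)$ and $p(x_2)$ unchanged. Thus
$(T(x_t))$ has the same law as $(x_t)$, and $A\circ T^{-1}$ gives a different
representation. The assumption of Proposition 1 therefore cannot be dropped.

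\subsection{Impulse Response Functions}

Let $F_j(\cdot|v)$ be the conditional c.d.f.\ of source $j$. Its Gaussian
innovation and its autoregressive function are:
\begin{equation}\label{innov}
\varepsilon_{j,t}=\Phi^{-1}[F_j(x_{j,t}|x_{j,t-1})],\qquad
g_j(v;\varepsilon)=F_j^{-1}[\Phi(\varepsilon)|v].
\end{equation}
The IRF at horizon $h$ is the change in $y_{t+h}$ when $\varepsilon_t$ is
replaced by $\varepsilon_t+\delta$ in the recursions
$x_{j,t}=g_j(x_{j,t-1};\varepsilon_{j,t})$.

\begin{corollary}
Under the assumptions of Proposition 2, the functions $A,g_1,g_2$, the
innovations and the IRF are identified, for a.e.\ past state, up to the order
and the orientation of the sources.
\end{corollary}

\noindent\textbf{Proof:} Given $C$, the law of $(y_t)$ determines $F_1$ and
$F_2$, hence \eqref{innov}. Replacing $x_{j,t}$ by $1-x_{j,t}$ replaces
$\varepsilon_{j,t}$ by $-\varepsilon_{j,t}$. The shocked path of $y$ is then
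unchanged if $\delta_j$ is replaced by $-\delta_j$. \qed

\section{Concluding Remarks}

The identification theorem of GL follows from the one-step transition alone, by
comparing two decompositions of one space of continuous functions. The score
condition serves only to exclude flat sources and a pair of identically
distributed Gaussian autoregressions. Apart from these cases, the sources need
not have different dynamics. Like Proposition 9 in GL, our results concern two
sources; larger systems are not treated here.

\section{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Darmois, G. (1953). Analyse G\'en\'erale des Liaisons Stochastiques.
\textit{Revue de l'Institut International de Statistique}, 21, 2--8.

Foertsch, T., and A. Lytchak (2008). The de Rham Decomposition Theorem for
Metric Spaces. \textit{Geometric and Functional Analysis}, 18, 120--143.

Gouri\'eroux, C., and Q. Lee (2025). Identification of Impulse Response
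Functions for Nonlinear Dynamic Models. arXiv:2506.13531.

H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, E., and
A. Hyv\"arinen (2021). Disentangling Identifiable Features from Noisy Data with
Structured Nonlinear ICA. \textit{NeurIPS}. arXiv:2106.09620.

Hyv\"arinen, A., and H. Morioka (2016). Unsupervised Feature Extraction by
Time-Contrastive Learning and Nonlinear ICA. \textit{NeurIPS}.

Hyv\"arinen, A., and H. Morioka (2017). Nonlinear ICA of Temporally Dependent
Stationary Sources. \textit{AISTATS}, PMLR 54, 460--469.

Hyv\"arinen, A., and P. Pajunen (1999). Nonlinear Independent Component
Analysis: Existence and Uniqueness Results. \textit{Neural Networks}, 12,
429--439.

Hyv\"arinen, A., Sasaki, H., and R. Turner (2019). Nonlinear ICA Using Auxiliary
Variables and Generalized Contrastive Learning. \textit{AISTATS}, PMLR 89,
859--868.

Khemakhem, I., Kingma, D., Monti, R., and A. Hyv\"arinen (2020). Variational
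Autoencoders and Nonlinear ICA: A Unifying Framework. \textit{AISTATS}.
arXiv:1907.04809.

Rosenblatt, M. (1952). Remarks on a Multivariate Transformation. \textit{Annals
of Mathematical Statistics}, 23, 470--472.

Schell, A., and H. Oberhauser (2023). Nonlinear Independent Component Analysis
for Discrete-Time and Continuous-Time Signals. \textit{Annals of Statistics},
51, 487--518.

Skitovich, V. (1953). On a Property of the Normal Distribution. \textit{Doklady
Akademii Nauk SSSR}, 89, 217--219.

Sprekeler, H., Zito, T., and L. Wiskott (2014). An Extension of Slow Feature
Analysis for Nonlinear Blind Source Separation. \textit{Journal of Machine
Learning Research}, 15, 921--947.

Yao, W., Chen, G., and K. Zhang (2022). Temporally Disentangled Representation
Learning. \textit{NeurIPS}. arXiv:2210.13647.

\endgroup

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

Both lemmas are classical. Local extrema are not required to be strict.

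\begin{lemma}
A continuous function on $I$ has at most countably many local extreme values. If
it has none, it is strictly monotone.
\end{lemma}

\noindent\textbf{Proof:} Each such value is the maximum or the minimum of the
function on an interval with rational endpoints. A continuous function that is
not strictly monotone takes some value twice, and has a local extremum in
between. \qed

\begin{lemma}
Let $X$ and $Z$ be independent random variables, with $Z$ nonconstant. Suppose
that $\lambda X+Z$ and $(1-\lambda)X-Z$ are independent for some real $\lambda$.
Then $\kappa=\lambda(1-\lambda)\neq0$, both variables are Gaussian, and
$\mathbb V(Z)=\kappa\,\mathbb V(X)$.
\end{lemma}

\noindent\textbf{Proof:} Let $\psi_X,\psi_Z$ be the logarithms of the
characteristic functions near $0$. Put $r_1=\lambda s_1+(1-\lambda)s_2$ and
$r_2=s_1-s_2$, an invertible change of variables. By independence,
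$\psi_X(r_1)+\psi_Z(r_2)$ is a function of $s_1$ plus a function of $s_2$.
Applying $\partial^2/\partial s_1\partial s_2$ in the sense of distributions
gives $\kappa\psi_X''(r_1)=\psi_Z''(r_2)$ near the origin, so both sides are
constant. A variable whose $\psi$ is quadratic near $0$ has the moments of a
Gaussian law, and hence is Gaussian. Thus $Z$ is Gaussian, and the constant is
$-\mathbb V(Z)\neq0$. It follows that $\kappa\neq0$ and that $X$ is Gaussian
with variance $\mathbb V(Z)/\kappa$. \qed

\subsection{Proof of Proposition 1}

The ``if'' part is the rotation in Example 1. For the converse, let source 1 be
nowhere flat, and let $\tilde x_t=\tilde C(y_t)$ be the sources of another
representation.

\medskip
\noindent\textbf{(i) One space with two decompositions.}

\smallskip
Let $\pi$ be the law of $y_t$. Both $C$ and $\tilde C$ send $\pi$ to the uniform
law on $I^2$. The density of $(y_t,y_{t-1})$ with respect to $\pi\otimes\pi$
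therefore factorizes in two ways:
\begin{equation}\label{fact}
\prod_{j=1}^2\ell_j[c_j(y)|c_j(z)]
=\prod_{j=1}^2\tilde\ell_j[\tilde c_j(y)|\tilde c_j(z)]\qquad\text{a.e.}
\end{equation}
Fixing $\tilde c_2(y)$ and $\tilde c_2(z)$ shows, by Fubini's theorem, that
$\tilde\ell_1$ can be taken positive and continuous in its first argument;
likewise for $\tilde\ell_2$. Then, for a.e.\ $z$, \eqref{fact} holds for all
$y$.

We work in the space of continuous functions on $\mathcal Y$ \emph{modulo
constants}, with locally uniform convergence. Let $S_j$ be the essential range of
$v\mapsto\log\ell_j[c_j(\cdot)|v]$, that is, the support of the law of this
function when $v$ is uniform. Define $\tilde S_j$ in the same way. Taking
logarithms in \eqref{fact} and letting $z$ vary gives
$S_1+S_2=\tilde S_1+\tilde S_2$.\footnote{Draw $z$ from $\pi$. The two terms on
the left are independent random elements of a separable metrizable space, so
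their joint support is $S_1\times S_2$. Addition is a homeomorphism from the
pairs (function of $c_1$, function of $c_2$) onto a closed subspace. Hence the
sum has support $S_1+S_2$. The same applies on the right.} Let $V_j$ be the
linear span of the differences of elements of $S_j$, that is, of the
log-likelihood ratios of source $j$, and similarly for $\tilde V_j$. Then:
\begin{equation}\label{sum}
V_1\oplus V_2=\tilde V_1\oplus\tilde V_2 .
\end{equation}
The sums are direct because a function of one coordinate that is also a function
of the other is constant. We view the elements of each summand as functions on
$I$.

\emph{There is no open interval $J\neq\emptyset$ on which all elements of $V_1$
are constant.} Otherwise $\ell_1(u|v)=p(u)q(v)$ for $u\in J$ and a.e.\ $v$, with
$p$ continuous. Since $\int_I\ell_1(u|v)\,dv=1$ for a.e.\ $u$, $p$ would be
constant, and source 1 would be flat on $J$.

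\medskip
\noindent\textbf{(ii) The key observation.}

\smallskip
For $a\in V_1$, use \eqref{sum} twice to write:
\begin{equation}\label{dec}
a(c_1)=b_1(\tilde c_1)+b_2(\tilde c_2),\qquad
b_1(\tilde c_1)=\alpha(c_1)+\beta(c_2),
\end{equation}
with $b_i\in\tilde V_i$, $\alpha\in V_1$ and $\beta\in V_2$. This defines a
linear map $L:a\mapsto\beta$.

\smallskip
\noindent\textbf{Claim:} \emph{If $La\neq0$, then $a$ is strictly monotone.}

\smallskip
Suppose that $a$ has a local extremum at $u$. Then
$b_1(\tilde c_1)+b_2(\tilde c_2)$ has a local extremum at every point $y$ of the
curve $\{c_1=u\}$. Moving $\tilde c_1$ with $\tilde c_2$ fixed shows that $b_1$
has a local extremum at $\tilde c_1(y)$. By Lemma 1,
$b_1(\tilde c_1)=\alpha(u)+\beta(c_2)$ takes countably many values on this
curve, along which $c_2$ runs through $I$. So the continuous function $\beta$ is
constant, that is, $La=0$. The claim follows by Lemma 1. The same argument
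applies with the two true sources exchanged.

\medskip
\noindent\textbf{(iii) If $L\neq0$, the sources are Gaussian with the same
coefficient.}

\smallskip
For $u\neq u'$, the subspace $\{a\in V_1:a(u)=a(u')\}$ has codimension at most
one. By the claim it lies in $\ker L\neq V_1$, so it equals $\ker L$. As $u,u'$
are arbitrary, $\ker L=0$, and $V_1$ is spanned by one strictly monotone
function $a$. Thus $\alpha=\lambda a$ for some $\lambda$, and \eqref{dec}
becomes:
\begin{equation}\label{lin}
b_1(\tilde c_1)=\lambda a(c_1)+\beta(c_2),\qquad
b_2(\tilde c_2)=(1-\lambda)a(c_1)-\beta(c_2).
\end{equation}
For real $(k_0,k_1)\neq(0,0)$, put:
\[
X=k_0\,a(x_{1,t})+k_1\,a(x_{1,t-1}),\qquad
Z=k_0\,\beta(x_{2,t})+k_1\,\beta(x_{2,t-1}).
\]
The variable $Z$ is nonconstant, since $\beta$ is nonconstant and $\ell_2>0$. By
\eqref{lin} and the independence of the competing sources, Lemma 2 applies.
Hence $\kappa\neq0$, and the pairs $(a(x_{1,t}),a(x_{1,t-1}))$ and
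$(\beta(x_{2,t}),\beta(x_{2,t-1}))$ are Gaussian with proportional covariance
matrices. They have the same correlation $\rho$.

By \eqref{lin}, the $\tilde V_1$-component of $\beta$ is $(1-\lambda)b_1$, whose
$V_1$-component is $\kappa a\neq0$. By the claim with the sources exchanged,
$\beta$ is strictly monotone too. A monotone function that sends the uniform law
to a Gaussian law is an affine function of $\Phi^{-1}$. So both stationary
Markov processes $(\Phi^{-1}(x_{j,t}))$ are Gaussian AR(1) with coefficient
$\rho$.

\medskip
\noindent\textbf{(iv) If $L=0$, the two representations agree.}

\smallskip
Now $b_1$ and $b_2$ belong to $V_1$ for every $a$. If $b_1=0$ for every $a$,
then $V_1\subset\tilde V_2$. Otherwise, take a nonconstant
$b_1(\tilde c_1)=\alpha(c_1)$ and, by Lemma 1, a point $w$ such that $b_1(w)$ is
not a local extreme value of $\alpha$. The image of the curve
$\{\tilde c_1=w\}$ under $c_1$ is an interval on which $\alpha=b_1(w)$, so it is
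a single point. Along this curve $c_1$ is thus constant, while $\tilde c_2$ runs
through $I$. Hence $V_1\cap\tilde V_2=0$, so that $b_2=0$ for every $a$. In
either case, after relabelling the competing sources, $V_1\subset\tilde V_1$.

For every $w$, all elements of $V_1$ are then constant on the interval
$c_1(\{\tilde c_1=w\})$, which is a single point by step (i). Therefore:
\[
C\circ\tilde A(w,w')=\big(\tau(w),\sigma_w(w')\big).
\]
This map is open, so $\tau$ has no local extremum. It is injective, so each
$\sigma_w$ is injective. Thus $\tau$ and all $\sigma_w$ are strictly monotone.
The only monotone maps of $I$ that preserve the uniform law are $u\mapsto u$ and
$u\mapsto1-u$, so $\tau$ is one of them. Given $\tilde x_{1,t}$, or equivalently
given $x_{1,t}$, both $\tilde x_{2,t}$ and $x_{2,t}$ are uniform. So $\sigma_w$
is also one of these two maps for a.e.\ $w$ and, by continuity, it is the same
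one for all $w$. Hence $\tilde c_j\in\{c_j,1-c_j\}$ for $j=1,2$. \qed

\subsection{Proof of Proposition 2}

If source 1 were flat on $J$, then
$\ell_{1,h+1}(u|v)=\int_I\ell_1(u|s)\,\ell_{1h}(s|v)\,ds$ would also be constant
in $u\in J$. The first score in \eqref{score} would vanish at all horizons for
every $u\in J$, contrary to linear independence. If both
$(\Phi^{-1}(x_{j,t}))$ were Gaussian AR(1) with the same coefficient, the two
sources would have the same law, and their scores would be equal. Proposition 1
therefore gives essential uniqueness. \qed

\end{document}
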